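# Private Polynomial Computation for Coded Databases: Higher Rates and a Matching Converse for High-Rank Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants to evaluate one of $\mu$ polynomials, of degrees $g\ge d_1\ge\dots\ge d_\mu\ge1$, without revealing which one. The data are held by $n$ noncolluding databases under an $[n,k]$ Reed-Solomon code with nonsystematic Lagrange encoding, where $k,g\ge2$ and $n>g(k-1)+1$. We give two schemes. The first works for every such encoding. It exceeds the rate of Obead, Lin, Rosnes, and Kliewer whenever their rate is better than downloading all the data. The second needs suitably chosen encoding points and achieves
$$\mathsf R^*=\frac kn\Bigg(\sum_{i=1}^{\mu}\prod_{l=1}^{i}\frac{k}{n-(d_l-1)(k-1)}\Bigg)^{-1}.$$
We prove that no protocol, linear or not, exceeds $\mathsf R^*$ by more than a term that vanishes as the joint analytic rank of the candidates grows. For these encoding points, this determines the capacity in the high-rank limit for every list of degrees.

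## I. Introduction

Private information retrieval (PIR) [1] lets a user download one of $f$ messages while hiding its index from each database. Its capacity was found by Sun and Jafar [2] for replicated storage and by Banawan and Ulukus [3] for storage with an $[n,k]$ maximum distance separable (MDS) code. The same expressions hold for private linear computation (PLC) [4], [5]. In the coded case they tend to $1-k/n$ as $f$ grows.

In private polynomial computation (PPC), the user chooses among $\mu$ polynomials of degree at most $g$. Put $\tilde k=g(k-1)+1$. For noncolluding Reed-Solomon (RS) coded databases, Karpuk [6] obtained the rate $\min\{k,n-\tilde k\}/n$ with systematic encoding. Raviv and Karpuk [7] obtained $\frac k{\tilde k}(1-\frac{\tilde k}n)$ with Lagrange encoding. Obead, Lin, Rosnes, and Kliewer [8] improved both rates for finitely many candidates, and asked whether coded PPC can reach the PLC capacity. Their journal version [9] strengthens the systematic scheme and gives an outer bound governed by $k/n$, while its nonsystematic rate still tends to that of [7]. Zhu, Yan, Tang, and Li [10] reached $1-\tilde k/n$ by encoding different rows with different interpolation points. Their rate gains nothing from a short candidate list or from candidates of lower degree.

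This paper improves [8, Thm. 1] for nonsystematic encoding with $k,g\ge2$ and $n>\tilde k$.

- Theorem 1 holds for every field and every such encoding. It beats [8, Thm. 1] whenever the latter beats the trivial rate $1/f$. For $n\ge\tilde k+k$ it is optimal among linear schemes that treat the candidates as unrelated codewords.
- Theorem 2 achieves $\mathsf R^*$, which exceeds the rate $1-\tilde k/n$ of [10] for every candidate list. It applies in the storage model of [8] when the interpolation points are suitable Galois conjugates. It also applies with row-dependent points over any field of size at least $2n$.
- Theorem 3 bounds the rate of every protocol by $\mathsf R^*+\varepsilon$ when the candidates have large enough joint analytic rank. In particular, for large $f$, adding one random quadratic to the $f$ messages already pushes the capacity below the PLC capacity.

Systematic encoding is not treated. For low-rank candidates, such as monomials, the schemes remain valid, but we do not claim that they reach capacity.

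Several tools are borrowed. Answers are sums over subsets of candidates as in [2], [3], with random linear precoding as in [12]. Placing desired values at the poles of a rational function is the cross subspace alignment of [11], used for PPC in [10]. Subfields have been used to save bandwidth in RS repair [13] and in coded computation [14]. For equal degrees, $\mathsf R^*$ has the shape of the outer bound for secure PIR in [11, Thm. 1]. The converse combines the recursion of [2], [3] with the cylinder method of [15] and the grouping of linear forms in [16].

## II. Definitions and Problem Statement

### A. Notation

We write $[a]=\{1,\dots,a\}$ and $\mathcal T+v=\mathcal T\cup\{v\}$. Random variables are discrete, and the entropy $\mathsf H$ is in $q$-ary units. The degree of an array of polynomials is the largest degree of an entry. A rational function is the sum of its *polynomial part* and its *principal part*, which collects its partial fractions.

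### B. System Model

Fix $n+k$ distinct elements $\alpha_1,\dots,\alpha_n,\gamma_1,\dots,\gamma_k$ of $\mathbb F_q$. This is what *nonsystematic* means here. Each of the $f$ independent uniform messages has $\beta$ rows of $k$ symbols, so its length is $\mathsf L=k\beta$.

Lagrange encoding [18] represents the data by a uniformly random $\beta\times f$ array $W(z)$ of polynomials of degree less than $k$. The message symbols are the entries of $W(\gamma_1),\dots,W(\gamma_k)$, and database $j$ stores $W(\alpha_j)$.

### C. Private Polynomial Computation

The candidates $\phi_1,\dots,\phi_\mu$ are polynomials in $f$ variables, of degrees $g\ge d_1\ge\dots\ge d_\mu\ge1$. Throughout, $k,g\ge2$ and $n>\tilde k$. Applying $\phi_l$ to each row gives
$$U_l(z)=\phi_l(W(z))\in\mathbb F_q[z]^\beta,\qquad \deg U_l<k_l:=d_l(k-1)+1 .$$
Database $j$ can compute $U_l(\alpha_j)$. The user wants $X_v=(U_v(\gamma_t))_{t\in[k]}$ for some $v\in[\mu]$.

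The queries $Q_1,\dots,Q_n$ are independent of $W$. The answer $A_j$ is a function of $Q_j$ and $W(\alpha_j)$, and its length is determined by $Q_j$. A protocol must meet two conditions.

- **Privacy:** the law of each $Q_j$ does not depend on $v$.
- **Recovery:** the queries and answers determine $X_v$.

The rate is $\mathsf L/\mathsf D$ as in [8], where $\mathsf D$ is the expected number of downloaded symbols. A limit of such rates is called *achievable*. The capacity $\mathsf C$ is the supremum of the rates over all $\beta$ and all protocols.

We also set
$$\nu_l=n-k_l+k,\qquad \theta_l=k/\nu_l,\qquad \pi_0=1,\qquad \pi_l=\theta_1\cdots\theta_l .$$
Then $k<\nu_1\le\dots\le\nu_\mu\le n$, and
$$\mathsf R^*=\frac{k}{n(\pi_1+\dots+\pi_\mu)}.\tag{1}$$

### D. Queries Built From Sums

Both schemes have the following form. Fix a positive integer $m_{\mathcal T}$ for each nonempty $\mathcal T\subseteq[\mu]$. Database $j$ receives matrices $E_{1,j},\dots,E_{\mu,j}$, where $E_{l,j}$ consists of a block $E^{\mathcal T}_{l,j}$ of $m_{\mathcal T}$ rows for each $\mathcal T\ni l$. For every $\mathcal T$ it returns
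$$A_j^{\mathcal T}=\sum_{l\in\mathcal T}E^{\mathcal T}_{l,j}U_l(\alpha_j).$$

Let $\mathcal P_l$ be a law on matrices of the size of $E_{l,j}$ that is invariant under left multiplication by invertible matrices. Given $v$, the user proceeds as follows.

1. For each nonempty $\mathcal T\not\ni v$ and each $j$, fix an invertible matrix $S_{\mathcal T,j}$ of order $N_{\mathcal T}=m_{\mathcal T}+m_{\mathcal T+v}$.
2. For $l\ne v$, draw independent matrices $B_l\sim\mathcal P_l$. Split $B_l$ into blocks $B_l^{\mathcal T}$ of $N_{\mathcal T}$ rows, for $l\in\mathcal T\not\ni v$. Let $E^{\mathcal T}_{l,j}$ be the first $m_{\mathcal T}$ rows of $S_{\mathcal T,j}B^{\mathcal T}_l$, and let $E^{\mathcal T+v}_{l,j}$ be the remaining rows.
3. Independently of the $B_l$, draw $(E_{v,j})_{j\in[n]}$ so that each $E_{v,j}$ has law $\mathcal P_v$.

**Lemma 1.** *These queries are private. For nonempty $\mathcal T\not\ni v$,*
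$$\begin{pmatrix}A_j^{\mathcal T}\\A_j^{\mathcal T+v}\end{pmatrix}=S_{\mathcal T,j}\,I_{\mathcal T}(\alpha_j)+\begin{pmatrix}0\\E_{v,j}^{\mathcal T+v}U_v(\alpha_j)\end{pmatrix},\tag{2}$$
*where $I_{\mathcal T}$ is a vector of polynomials of degree less than $k_{\min\mathcal T}$.*

*Proof.* For $l\ne v$, the matrix $E_{l,j}$ is a fixed invertible matrix times $B_l$. Hence $Q_j$ has law $\mathcal P_1\times\dots\times\mathcal P_\mu$ for every $v$. Equation (2) holds with $I_{\mathcal T}=\sum_{l\in\mathcal T}B_l^{\mathcal T}U_l$. ∎

## III. A PPC Scheme for Every Nonsystematic Lagrange Encoding

The scheme of [8] decodes each interfering codeword completely, which takes $\tilde k$ symbols. We leave part of the interference undecoded and align it with the unwanted part of $U_v$. Define
$$p=\begin{cases}k/n,& n\ge\tilde k+k,\\[2pt] 1-\dfrac{\tilde k(n-\tilde k)}{kn},& n<\tilde k+k.\end{cases}$$
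In both cases $k/n\le p<\tilde k/n$.

### A. Alignment Matrices

**Lemma 2.** *There are integers $N,b$ and $N\times b$ matrices $P_1,\dots,P_n$ over $\mathbb F_q$, each of rank $(1-p)N=\tilde kb/n$, with the following property. For all $I\in\mathbb F_q[z]^N$ and $V\in\mathbb F_q[z]^b$ of degree less than $\tilde k$, the vectors $I(\alpha_j)+P_jV(\alpha_j)$, $j\in[n]$, determine $V(\gamma_1),\dots,V(\gamma_k)$.*

*Proof.* It suffices to obtain the decoding property with $b/N=n(1-p)/\tilde k$ and $\sum_j\operatorname{rank}P_j=\tilde kb$. The direct sum of the constructions for the $n$ cyclic relabelings of the databases then has the stated ranks. Put $s=\min\{k,n-\tilde k\}$ and $\omega(z)=\prod_{j\le s}(z-\alpha_j)$.

*Case $n\ge\tilde k+k$.* Take $N=\tilde k$, $b=n-k$, and $\Lambda(z)=\prod_{t\le k}(z-\gamma_t)$. Row $i$ of $P_j$ has the entry $\omega(\alpha_j)/\Lambda(\alpha_j)$ in column $i$. If $j=k+i+e$ with $1\le e\le b-\tilde k$, it also has a $1$ in column $\tilde k+e$. All other entries are zero. So $P_j=0$ for $j\le k$, and $P_j$ has rank $\tilde k$ otherwise.

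For fixed $i$, exactly $\tilde k+k$ databases have no additional $1$ in row $i$. Their symbols determine $\Lambda I_i+\omega V_i$, which has degree less than $\tilde k+k$. Its value at $\gamma_t$ gives $V_i(\gamma_t)$. Its values at the other databases let us isolate $V_{\tilde k+e}(\alpha_{k+i+e})$ for each $e$. As $i$ varies, each $V_{\tilde k+e}$ is found at $\tilde k$ distinct points and is therefore known.

*Case $n<\tilde k+k$.* Take $N=k$, $b=s=n-\tilde k$, and $\Lambda_i(z)=\prod_{u=0}^{s-1}(z-\gamma_{i+u})$, with indices modulo $k$. Row $i$ of $P_j$ is
$$\frac{\omega(\alpha_j)}{\Lambda_i(\alpha_j)}\,c_i,\qquad c_i=(1,\gamma_i,\dots,\gamma_i^{s-1}).$$
Then $P_j=0$ for $j\le s$, and the other $\tilde k$ matrices have rank $s$. The $n$ symbols in row $i$ determine $\Lambda_iI_i+\omega\,c_iV$, which has degree less than $n$. This gives $c_iV(\gamma_t)$ at every root $\gamma_t$ of $\Lambda_i$. Each $\gamma_t$ is a root of $s$ of the $\Lambda_i$, and any $s$ of the $c_i$ are independent. Hence $V(\gamma_t)$ is determined. ∎

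### B. Achievable PPC Rate

**Theorem 1.** *For every nonsystematic Lagrange encoding and every list of $\mu$ candidates, there is a protocol of rate*
$$\mathsf R_1=\frac k{\tilde k}\,\big(1+p+\dots+p^{\mu-1}\big)^{-1}.$$

*Proof.* Take $m_{\mathcal T}=c\,(1/p-1)^{|\mathcal T|-1}$ and put $N_\emptyset=c/(1-p)$. Then $m_{\mathcal T+v}=(1-p)N_{\mathcal T}$ for every $\mathcal T\not\ni v$, including the empty set. Choose $c$ so that all $N_{\mathcal T}$ are multiples of the integer $N$ of Lemma 2.

Let $P_{\mathcal T,j}$ be the direct sum of $N_{\mathcal T}/N$ copies of $P_j$. It has rank $m_{\mathcal T+v}$ and $nm_{\mathcal T+v}/\tilde k$ columns. Choose an invertible $S_{\mathcal T,j}$ with
$$S_{\mathcal T,j}P_{\mathcal T,j}=\begin{pmatrix}0\\P'_{\mathcal T,j}\end{pmatrix},$$
where $P'_{\mathcal T,j}$ has full row rank. Let $\beta$ be the total number of columns:
$$\beta=\frac n{\tilde k}\sum_{\mathcal T\not\ni v}m_{\mathcal T+v}=\frac n{\tilde k}\,c\,p^{1-\mu}.$$

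Draw a uniform invertible $\beta\times\beta$ matrix $G$ and set $E_{v,j}=\big(\bigoplus_{\mathcal T\not\ni v}P'_{\mathcal T,j}\big)G$. This matrix is uniform among those of full row rank. Lemma 1 therefore applies, with this law as every $\mathcal P_l$.

Multiplying (2) by $S_{\mathcal T,j}^{-1}$ gives $I_{\mathcal T}(\alpha_j)+P_{\mathcal T,j}V_{\mathcal T}(\alpha_j)$, where $V_{\mathcal T}$ is the corresponding block of $GU_v$. The answers $A_j^{\{v\}}$ give the same expression for $\mathcal T=\emptyset$, with $I_\emptyset=0$. Lemma 2 yields $GU_v(\gamma_t)$ for all $t$, and hence $X_v$. Finally,
$$\mathsf D=n\sum_{\mathcal T}m_{\mathcal T}=nc\,p^{1-\mu}\,\frac{1-p^\mu}{1-p}=\tilde k\beta\,\frac{1-p^\mu}{1-p}.\qquad∎$$

### C. Comparison With the Earlier Rate

Suppose that the candidates include the $f$ messages, and let $r_0=\min\{\mu,\binom{f+g}g-1\}$, so that $r_0\ge f$. The rate in [8, Thm. 1] is
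$$\mathsf R_0=\frac{kn^{\mu-1}}{f\tilde k^\mu+\sum_{\tau=2}^\mu\big[\binom\mu\tau-\binom{\mu-r_0}\tau\big]\tilde k^{\mu-\tau+1}(n-\tilde k)^{\tau-1}}.$$
Downloading the contents of $k$ databases gives the rate $1/f$.

**Proposition 1.** *If $\mathsf R_0>1/f$, then*
$$\mathsf R_0\le\frac k{\tilde k}(1-p)=\min\Big\{1-\frac{\tilde k}n,\ \frac k{\tilde k}\Big(1-\frac kn\Big)\Big\}<\mathsf R_1 .$$

*Proof.* Only the first inequality needs an argument. Put $\kappa=k/\tilde k\le2/3$, $\rho=\tilde k/n$, and $S=\sum_{i=0}^{f-1}\rho^i$. The binomial theorem gives
$$\kappa/\mathsf R_0=\sum_{i=0}^{r_0-1}\rho^i-(r_0-f)\rho^{\mu-1}\ge S.$$
The hypothesis thus implies $S<\kappa f$, and in particular $f\ge2$. We must show that $S(1-p)\ge1$.

Let $n\ge\tilde k+k$, so that $1-p\ge1-2\rho/3$. For $f\ge3$ we have $(1+\rho+\rho^2)(1-2\rho/3)\ge1$. For $f=2$, the bound $S<4/3$ forces $\rho<1/3$, and then $(1+\rho)(1-2\rho/3)\ge1$.

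Let $n<\tilde k+k$, so that $S(1-p)=(1-\rho^f)/\kappa$. Suppose that $\rho^f>1-\kappa$. The AM-GM inequality gives $\kappa>S/f\ge\rho^{(f-1)/2}$, and hence $\kappa^2\rho>1-\kappa$. This is impossible for $\kappa\le3/5$. The only other case is $k=g=2$ and $n=4$, where $\kappa^2\rho=1-\kappa$. ∎

### D. Special Case: Codeword-Linear Schemes

Call a protocol *codeword-linear* if it has two properties. First, $A_j=\sum_lE_{l,j}U_l(\alpha_j)$ for matrices over $\mathbb F_q$ specified by $Q_j$. Second, recovery holds for arbitrary $U_1,\dots,U_\mu\in\mathbb F_q[z]^\beta$ of degree less than $\tilde k$. The protocol of Theorem 1 is of this kind.

**Proposition 2.** *A codeword-linear protocol has rate at most $\frac k{\tilde k}\big(\sum_{i=0}^{\mu-1}(k/n)^i\big)^{-1}$. Hence $\mathsf R_1$ is optimal in this class when $n\ge\tilde k+k$.*

*Proof.* Let $r_j(l)$ be the rank of $(E_{1,j}|\cdots|E_{l,j})$, with $r_j(0)=0$. By privacy, $\bar r(l)=\mathbb E\sum_jr_j(l)$ does not depend on the desired index.

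Fix $v$ and a realization of its queries. Let $\mathcal K_d$ be the space of tuples $(U_1,\dots,U_v,0,\dots,0)$ of degree less than $d$ whose answers all vanish. Then $\dim\mathcal K_{\tilde k}\ge\tilde kv\beta-\sum_jr_j(v)$.

For $d\le\tilde k$, recovery forces $U_v(\gamma_t)=0$ on $\mathcal K_d$ for all $t$. Evaluation at $\gamma_1$ therefore maps $\mathcal K_d$ into a space of dimension $(v-1)\beta$. Its kernel is $(z-\gamma_1)\mathcal K_{d-1}$, because $\gamma_1$ differs from every $\alpha_j$. Thus
$$\dim\mathcal K_{\tilde k}\le\dim\mathcal K_k+(\tilde k-k)(v-1)\beta .$$
On $\mathcal K_k$ we have $U_v=0$, and a tuple is determined by its values at any set $\mathcal J$ of $k$ databases. So $\dim\mathcal K_k\le k(v-1)\beta-\sum_{j\in\mathcal J}r_j(v-1)$.

Combine the three bounds, average over $\mathcal J$, and take expectations. This gives $\bar r(v)\ge\tilde k\beta+\frac kn\bar r(v-1)$. The claim follows from $\mathsf D\ge\bar r(\mu)$. ∎

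## IV. A PPC Scheme for Conjugate Lagrange Encoding

To pass the bound of Proposition 2, we let the databases apply field automorphisms, and we use the individual degrees of the candidates.

### A. Conjugate Interpolation Points

**Definition 1.** Let $q_0>n$ be a prime power and let $q$ be a power of $q_0^n$. Take $\zeta\in\mathbb F_q$ of degree $n$ over $\mathbb F_{q_0}$, and put $\zeta_s=\zeta^{q_0^s}$ for $s\in\mathbb Z_n$. The encoding is *conjugate* if all $\alpha_j$ lie in $\mathbb F_{q_0}$ and $\gamma_t=\zeta_t$ for $t\in[k]$.

Let $\beta=eb$ with $n\mid b$, and let $\mathbb F=\mathbb F_{q^e}$. Split the rows into $b$ groups of size $e$. Give each group a *class* $s\in\{0,\dots,n-1\}$, using all classes equally often. In a group of class $s$, database $j$ raises the entries of $U_l(\alpha_j)$ to the power $q_0^s$. It then packs them into one element of $\mathbb F$ through a fixed $\mathbb F_q$-basis.

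The automorphism $x\mapsto x^{q_0^s}$ fixes $\alpha_j$ and sends $\gamma_t$ to $\zeta_{s+t}$. So in this section we may regard $U_l$ as a vector in $\mathbb F[z]^b$ of degree less than $k_l$, whose value at $\alpha_j$ is known to database $j$. The user needs each class-$s$ entry of $U_v$ at the roots of
$$\Gamma_s(z)=(z-\zeta_{s+1})\cdots(z-\zeta_{s+k}).$$

For any vector whose entries have classes, let $\Gamma(z)$ be the diagonal matrix of the corresponding $\Gamma_s$. Recovering $X_v$ is then equivalent to finding the principal part $\Pi$ of $\Gamma^{-1}U_v$, which ranges over a space of dimension $kb$. The polynomial part of $\Gamma^{-1}U_v$ has degree less than $k_v-k=n-\nu_v$.

Clearing denominators gives the following interpolation fact.

> **(I)** Suppose that a rational function has only simple poles, all in a known set of $w$ of the points $\zeta_s$, and that its polynomial part has degree less than $n-w$. Then its values at $\alpha_1,\dots,\alpha_n$ determine it.

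### B. Combining Matrices

**Lemma 3.** *Let $k\le w\le n$ and let $\mathbb F$ be large enough. There is an $nk\times nw$ matrix $G_w$ of full row rank, with $w$ columns of each class, such that for every $V\in\mathbb F[z]^{nw}$:*

1. *each entry of $G_w\Gamma^{-1}V$ has its poles in a set of $w$ points that does not depend on $V$;*
2. *the residues of $G_w\Gamma^{-1}V$ determine those of $\Gamma^{-1}V$.*

*Proof.* Give each label $a\in\mathbb Z_n$ to $k$ rows. Allow a nonzero entry in a row of label $a$ and a column of class $s$ only if $s-a\in\{0,\dots,w-k\}$ modulo $n$. The poles in such a row lie among $\zeta_{a+1},\dots,\zeta_{a+w}$, which proves 1).

Fix $u\in\mathbb Z_n$. The columns that can contribute a pole at $\zeta_u$ have classes $u-1-x$ with $0\le x<k$. Consider also the rows with labels $u-1-y$, where $0\le y<w$. These rows and columns form a square submatrix of order $kw$. Property 2) holds if this submatrix is invertible for each $u$.

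Order its columns by $x$ and its rows by $y$. The diagonal position $h\in\{0,\dots,kw-1\}$ has $x=\lfloor h/w\rfloor\le\lfloor h/k\rfloor=y$. The same inequality at position $kw-1-h$ reads $k-1-x\le w-1-y$. Thus $0\le y-x\le w-k$, so every diagonal entry is allowed. The determinant is therefore a nonzero polynomial in the allowed entries.

Matching the rows of each label $a$ with $k$ columns of class $a$ likewise gives a nonzero maximal minor of $G_w$. Over a large field, these $n+1$ polynomials can be made nonzero simultaneously. ∎

### C. Achievable PPC Rate

**Theorem 2.** *With conjugate Lagrange encoding, the rate $\mathsf R^*$ in (1) is achievable for every list of candidates.*

*Proof.* **Block sizes.** Take
$$m_{\mathcal T}=b\,\pi_\mu\prod_{l\in\mathcal T,\ l>\min\mathcal T}\big(\theta_l^{-1}-1\big).$$
Choose $b$, independently of $e$, so that all block sizes and all numbers of copies below are integers. Expanding the product gives
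$$\sum_{\mathcal T:\ \min\mathcal T=t}m_{\mathcal T}=b\pi_t .\tag{3}$$
So the answers consist of $nb\sum_t\pi_t$ symbols of $\mathbb F$, against $kb$ desired symbols. Their ratio gives $\mathsf R^*$.

For nonempty $\mathcal T\not\ni v$, write $t=\min\mathcal T$. Then
$$m_{\mathcal T}=\theta_{\max\{t,v\}}N_{\mathcal T}\le\theta_tN_{\mathcal T},\tag{4}$$
with equality if $t>v$.

**Queries.** Let every $\mathcal P_l$ be uniform on all matrices of its size over $\mathbb F$. Fix an invertible matrix $\hat G_{\mathcal T}$ of order $N_{\mathcal T}$ whose first $\theta_tN_{\mathcal T}$ rows are a direct sum of copies of $G_{\nu_t}$. Its columns inherit their classes from these copies. Draw $G\sim\mathcal P_v$ and set
$$S_{\mathcal T,j}=\hat G_{\mathcal T}\,\Gamma(\alpha_j)^{-1},\qquad E_{v,j}=G\,\Gamma(\alpha_j)^{-1}.$$
By Lemma 1 the queries are private. The user receives the values at $\alpha_1,\dots,\alpha_n$ of
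$$G^{\{v\}}\Pi+Y_\emptyset\qquad\text{and}\qquad \hat G_{\mathcal T}\Gamma^{-1}I_{\mathcal T}+\begin{pmatrix}0\\G^{\mathcal T+v}\Pi+Y_{\mathcal T}\end{pmatrix}.\tag{5}$$
Here superscripts denote row blocks of $G$, and the polynomial vectors satisfy $\deg I_{\mathcal T}<k_t$ and $\deg Y_{\mathcal T}<n-\nu_v$. Call $G$ *good for $v$* if these values determine $\Pi$ when the $I_{\mathcal T}$ and $Y_{\mathcal T}$ are arbitrary subject to these degree bounds.

**A good matrix exists.** Fill $G^{\{v\}}$ with copies of $G_{\nu_v}$. Fill the last $(1-\theta_t)N_{\mathcal T}$ rows of $G^{\mathcal T+v}$ with copies of $G_w$, where $w=\nu_{\min\{t,v\}}$. By (4), the block has that many rows. Place all copies on disjoint rows and disjoint columns, respecting classes, and set all other entries to zero.

We check that the copies use exactly the $b$ columns. For $t<v$, the sets $\mathcal T\not\ni v$ with minimum $t$ satisfy $\sum N_{\mathcal T}=b\pi_t$ by (3). Their copies use
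$$(1-\theta_t)\,b\pi_t/\theta_t=b(\pi_{t-1}-\pi_t)$$
columns. The remaining blocks of $G$ are those indexed by sets with minimum $v$. They are filled completely, so they use $b\pi_v/\theta_v=b\pi_{v-1}$ columns. The total telescopes to $b$, and each copy uses all classes equally.

To decode, consider the first $\theta_tN_{\mathcal T}$ entries of the second vector in (5). They do not involve $\Pi$. They involve $Y_{\mathcal T}$ only if $t<v$, and then $\deg Y_{\mathcal T}<n-\nu_t$. So their polynomial parts have degree less than $n-\nu_t$. By (I) and Lemma 3, they determine the principal part of $\Gamma^{-1}I_{\mathcal T}$.

Subtract the contribution of this principal part from the other entries. What remains is the copies of $G_w$ applied to their blocks of $\Pi$, plus polynomials of degree less than $\max\{n-\nu_t,n-\nu_v\}=n-w$. By (I) and Lemma 3 again, these blocks of $\Pi$ are determined. The first vector in (5) is handled in the same way. Since every column is used, all of $\Pi$ is recovered.

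**Most matrices are good.** The contributions of the $I_{\mathcal T}$ and $Y_{\mathcal T}$ to the received values form a subspace that does not depend on $G$. The matrix $G$ is good exactly when the linear map from $\Pi$ to the quotient by this subspace is injective. The matrix of this map has $kb$ columns, and its entries are linear in $G$. One of its $kb\times kb$ minors is nonzero at the matrix just constructed. By the Schwartz-Zippel lemma, a uniform $G$ fails to be good with probability at most $kb/q^e$.

**Zero error.** Let database $j$ send its whole content whenever, for some $l$, the matrix $E_{l,j}\Gamma(\alpha_j)$ is not good for $l$. This rule depends only on $Q_j$, so privacy is preserved, and the content determines the ordinary answer. If $G$ is not good for $v$, all databases send everything. Recovery therefore always succeeds. Each database applies the rule with probability at most $\mu kb/q^e$, so the rate tends to $\mathsf R^*$ as $e\to\infty$. ∎

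Since $\theta_l\le k/(n-\tilde k+k)$, we have $\sum_l\pi_l<k/(n-\tilde k)$. Hence
$$\mathsf R^*>1-\tilde k/n .$$
By Proposition 1, also $\mathsf R^*>\mathsf R_0$ whenever $\mathsf R_0>1/f$. If all $d_l=1$, then $\mathsf R^*$ is the MDS-coded PIR capacity of [3] for $\mu$ messages.

**Remark 1.** Suppose that rows may use different interpolation points, as in [10], and that $q\ge2n$. Take any distinct $\zeta_s$, $s\in\mathbb Z_n$, outside $\{\alpha_1,\dots,\alpha_n\}$, and encode the rows of class $s$ with the roots of $\Gamma_s$. Theorem 2 then holds with the automorphism step omitted.

**Example 1.** Let $n=5$, $k=2$, and $(d_1,d_2,d_3)=(2,1,1)$. Then $(\theta_1,\theta_2,\theta_3)=(\frac12,\frac25,\frac25)$. In units of $b/50$, the size $m_{\mathcal T}$ is $4$ for singletons, $6$ for pairs, and $9$ for the triple. For $v=2$, the blocks $\{1,2\}$, $\{1,2,3\}$, $\{2\}$, and $\{2,3\}$ of the good matrix use $10$, $15$, $10$, and $15$ units of columns. Each database returns $39$ units, so $\mathsf R^*=100/195=20/39$. The rate of [10] is $2/5$.

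## V. Numerical Results

Table I takes $k=g=2$. The candidates are the $f$ messages and $r$ quadratics, and the entries are limits as $f\to\infty$. The first two rate columns apply to every nonsystematic encoding. The next three need the encodings described in [10] or in Section IV. For random quadratics, Corollary 1 below shows that the entries for $\mathsf R^*$ are the limiting capacities.

**Table I. Limiting PPC rates for $k=g=2$**

| $n$ | [7], [8, Thm. 1] | $\mathsf R_1$ | [10] | $\mathsf R^*$, $r=2$ | $\mathsf R^*$, $r=1$ | PLC outer bound |
|---|---|---|---|---|---|---|
| 4 | 0.167 | 0.250 | 0.250 | 0.321 | 0.375 | 0.500 |
| 5 | 0.267 | 0.400 | 0.400 | 0.436 | 0.480 | 0.600 |
| 8 | 0.417 | 0.500 | 0.625 | 0.634 | 0.656 | 0.750 |

## VI. Converse Bound

Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and write $\partial_y\psi(x)=\psi(x+y)-\psi(x)$. If $\deg\psi\le d$, then $\partial_{y_1}\cdots\partial_{y_d}\psi$ does not depend on $x$ and is multilinear in $y_1,\dots,y_d$.

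**Definition 2.** The candidates are *$\Delta$-regular* if, for every $d$, every nontrivial linear combination $\psi$ of the candidates of degree $d$ satisfies
$$\big|\mathbb E\,\chi(\partial_{y_1}\cdots\partial_{y_d}\psi)\big|\le q^{-\Delta},\tag{6}$$
where the $y_u$ are independent and uniform on $\mathbb F_q^f$. In the language of [17], each such $\psi$ has analytic rank at least $\Delta$.

**Theorem 3.** *For every $\varepsilon>0$ there is a $\Delta=\Delta(\varepsilon,n,k,g)$ with the following property. For every field, every nonsystematic Lagrange encoding, all $f$ and $\mu$, and every $\Delta$-regular list of candidates,*
$$\mathsf C\le\mathsf R^*+\varepsilon .$$
*With conjugate encoding, therefore, $\mathsf R^*\le\mathsf C\le\mathsf R^*+\varepsilon$.*

The difficulty is that any $k+1$ databases have dependent contents, while the answers are arbitrary functions of them. We will measure the entropy that is left in an answer after the best choice of low-degree side information. For this measure, up to $k_l$ databases behave as if they were independent.

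### A. Residual Entropy

Let $K_1,\dots,K_d,\Omega$ be independent. A *cylinder variable* for them is a tuple $Z=(Z_1,\dots,Z_d)$ in which $Z_u$ is a function of $\Omega$ and of the $K_{u'}$ with $u'\ne u$.

Let $\mathcal G=\mathbb F_q^{\beta\times f}$, and let $F$ be a random function on $\mathcal G$. For $l\in[\mu]$ and $M\ge0$, define
$$h_l(F,M)=\inf\ \mathsf H\big(F(C)\,\big|\,\phi_{>l}(C),Z,\Omega\big).$$
Here $C=K_1+\dots+K_{d_l}$ with independent uniform $K_u\in\mathcal G$, and $\phi_{>l}=(\phi_{l'})_{l'>l}$ acts row by row. The infimum runs over all $\Omega$ that are independent of the $K_u$ and determine $F$, and over all cylinder variables $Z$ with $\mathsf H(Z|\Omega)\le M$. Thus $h_l(F,M)$ depends on $F$ only through its law, and it is nonincreasing in $M$.

**Lemma 4.** *Let $l\le i$. Write $W=W_1+\dots+W_{d_i}$ with independent summands distributed as $W$. Let $\Omega$ be independent of them and determine $F$, and let $Z$ be a cylinder variable for $W_1,\dots,W_{d_i},\Omega$. Take $\mathcal Y\subset\mathbb F_q$ with $|\mathcal Y|<k_l$, and $x\in\mathbb F_q\setminus\mathcal Y$. Let $O=(O_y)_{y\in\mathcal Y}$, where $O_y$ is a function of $\Omega$ and $W(y)$. Then*
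$$\mathsf H\big(F(W(x))\,\big|\,O,U_{>l},Z,\Omega\big)\ge h_l\big(F,\ \mathsf H(Z|\Omega)+\mathsf H(O|\Omega)+n\mu\beta\big).$$

*Proof.* Enlarge $\mathcal Y$, still avoiding $x$, to exactly $k_l-1=d_l(k-1)$ points. Split it into sets $\mathcal Y_1,\dots,\mathcal Y_{d_l}$ of size $k-1$. Let $\lambda_s$ be the polynomial of degree $k-1$ that vanishes on $\mathcal Y_s$ and equals $1$ at $x$.

Since $d_l\ge d_i$, we can generate the summands, without changing their joint law, as
$$W_u=W'_u+\sum_{s\in[d_l]:\ \min\{s,d_i\}=u}\lambda_s(z)K_s .$$
Here the $K_s$ are uniform on $\mathcal G$, and the $W'_u$ are uniform among arrays of degree less than $k$ that vanish at $x$. All of these are independent of each other and of $\Omega$. Then $W(x)=K_1+\dots+K_{d_l}$. Put $\Omega'=(\Omega,W'_1,\dots,W'_{d_i})$.

Given $\Omega'$, the variable $Z_u$ does not depend on $K_u$, and $W(y)$ does not depend on $K_s$ when $y\in\mathcal Y_s$. So $Z$, $O$, and the values $U_{>l}(y)$ for $y\in\mathcal Y$ can be arranged into one cylinder variable $Z'$ for $K_1,\dots,K_{d_l},\Omega'$. It satisfies $\mathsf H(Z'|\Omega')\le\mathsf H(Z|\Omega)+\mathsf H(O|\Omega)+n\mu\beta$.

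The polynomials $U_{>l}$ have degree less than $k_l$. They are therefore determined by $Z'$ and $U_{>l}(x)=\phi_{>l}(W(x))$. Hence the left side is at least $\mathsf H(F(W(x))\,|\,\phi_{>l}(W(x)),Z',\Omega')$, which is one of the entropies in the infimum. ∎

**Lemma 5.** *For $\Delta$-regular candidates, $i\in[\mu]$, and $0<\eta\le1$,*
$$h_i(\phi_i,M)\ge\beta-\eta(M+g\mu\beta)-\beta\log_q\big(1+q^{\mu-\eta\Delta/2^g}\big).$$

*Proof.* Put $d=d_i$ and take any admissible $(\Omega,Z)$. If $d_l<d$, every monomial in the expansion of $\phi_l(K_1+\dots+K_d)$ misses some $K_u$. So $\phi_l(C)$ is a sum of $d$ vectors, the $u$th of which does not depend on $K_u$. Append all these vectors to $Z$. Now $Z$ determines the candidates of lower degree, and $\mathsf H(Z|\Omega)\le M+g\mu\beta$.

Let $V$ be the $\beta\times a$ array whose columns are the $\phi_l(C)$ with $l\ge i$ and $d_l=d$. Fix a value of $\Omega$. Let $\mathcal E$ be the event that $Z$ takes a given value, and let $P>0$ be its probability. Its indicator is a product of $d$ factors, the $u$th of which does not depend on $K_u$.

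For $\xi\in\mathbb F_q^{\beta\times a}$, write $\Psi(C)=\langle\xi,V\rangle$, and let $|\xi|$ be the number of nonzero rows of $\xi$. Apply the Cauchy-Schwarz inequality once for each $u$, as in [15]. The $u$th application removes the $u$th factor and duplicates $K_u$. This gives
$$\big|\mathbb E\,\mathbf 1_{\mathcal E}\,\chi(\Psi(C))\big|^{2^d}\le\big|\mathbb E\,\chi(\partial_{y_1}\cdots\partial_{y_d}\Psi)\big|\le q^{-\Delta|\xi|},$$
with the $y_u$ uniform on $\mathcal G$. The last step holds because the expectation factors over the rows, and (6) applies to each nonzero row.

The same Fourier coefficient is also at most $P$ in modulus, and so it is at most $P^{1-\eta}q^{-\eta\Delta|\xi|/2^g}$. Fourier inversion yields, for every array $V_0$,
$$\Pr(V=V_0\mid\mathcal E)\le q^{-a\beta}P^{-\eta}\big(1+q^{\mu-\eta\Delta/2^g}\big)^\beta .$$
Taking logarithms and averaging over $Z$ and $\Omega$ gives
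$$\mathsf H(V|Z,\Omega)\ge a\beta-\eta\,\mathsf H(Z|\Omega)-\beta\log_q\big(1+q^{\mu-\eta\Delta/2^g}\big).$$
The columns of $V$ other than $\phi_i(C)$ have entropy at most $(a-1)\beta$. The chain rule finishes the proof. ∎

### B. Proof of Theorem 3

Discarding candidates preserves regularity and cannot lower the capacity. Since $\pi_l\le(k/(k+1))^l$, keeping only the first $\mu_0=\mu_0(\varepsilon,n,k)$ candidates changes $\mathsf R^*$ by at most $\varepsilon/2$. There are finitely many degree lists of length at most $\mu_0$. It is therefore enough to treat one fixed list of degrees, with $\varepsilon/2$ in place of $\varepsilon$.

Consider a protocol of rate at least $\mathsf R^*$, so that $\mathsf D\le n\mu\beta$. Let $F_j$ be the random function $W(\alpha_j)\mapsto A_j$ specified by $Q_j$. By privacy,
$$\sigma_l(M)=\sum_{j=1}^nh_l(F_j,M)$$
does not depend on the desired index. Also $\sigma_\mu(0)\le\mathsf D$. Put $\sigma_0=0$.

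**Step 1: a recursion.** We claim that for all $i\in[\mu]$ and $M\ge0$, with $M'=nM+3n\mu\beta$,
$$\sigma_i(M)\ge k\,h_i(\phi_i,M')+\frac{k_i-k}{n}\sigma_i(M')+\frac kn\sigma_{i-1}(M')+\sum_{l<i}\frac{k_l-k_{l+1}}n\sigma_l(M').\tag{7}$$

Run the protocol for the index $i$, and write $W=W_1+\dots+W_{d_i}$ as in Lemma 4. For each $j$, choose any pair $(\Omega^{(j)},Z^{(j)})$ that is admissible for $h_i(F_j,M)$. Sample $\Omega^{(j)}$ from its conditional law given $F_j$, independently of the $W_u$. Evaluate $Z^{(j)}$ at $K_u=W_u(\alpha_j)$.

Let $\Omega$ consist of all queries and all $\Omega^{(j)}$. Merge the $Z^{(j)}$ componentwise into a cylinder variable $Z$ for the $W_u$, so that $\mathsf H(Z|\Omega)\le nM$. Put $\mathcal S=(U_{>i},Z,\Omega)$. Subadditivity and recovery give
$$\sum_j\mathsf H\big(A_j\,\big|\,U_{>i}(\alpha_j),Z^{(j)},\Omega^{(j)}\big)\ge\mathsf H(A_1,\dots,A_n|\mathcal S)=\mathsf H(X_i|\mathcal S)+\mathsf H(A_1,\dots,A_n|X_i,\mathcal S).\tag{8}$$

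We bound the right side with Lemma 4. In each application, $O$ consists of answers and parts of $X_i$. Hence $\mathsf H(O|\Omega)\le\mathsf D+\mathsf L\le2n\mu\beta$, and the budget $M'$ suffices.

Expand $\mathsf H(X_i|\mathcal S)$ by the chain rule over $t\in[k]$. Apply Lemma 4 with $l=i$, $F=\phi_i$, $x=\gamma_t$, and $\mathcal Y=\{\gamma_1,\dots,\gamma_{t-1}\}$. This gives $\mathsf H(X_i|\mathcal S)\ge k\,h_i(\phi_i,M')$.

Next order the databases as $j_1,\dots,j_n$ and expand the last term of (8) by the chain rule. Its $s$th term is
$$\mathsf H(A_{j_s}\mid A_{j_1},\dots,A_{j_{s-1}},X_i,\mathcal S).$$
Take $x=\alpha_{j_s}$. Two bounds are available.

- If $s\le k_i-k$, let $\mathcal Y$ consist of $\alpha_{j_1},\dots,\alpha_{j_{s-1}}$ and $\gamma_1,\dots,\gamma_k$. Then $x\notin\mathcal Y$ because the encoding is nonsystematic. The term is at least $h_i(F_{j_s},M')$.
- If $l<i$ and $s\le k_l$, let $\mathcal Y=\{\alpha_{j_1},\dots,\alpha_{j_{s-1}}\}$. Since $U_{>l}$ determines $X_i$ and $U_{>i}$, the term is at least $h_l(F_{j_s},M')$.

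Use the first bound for $s\le k_i-k$. If $i>1$, use the second with $l=i-1$ for $k_i-k<s\le k_{i-1}$, and with each $l<i-1$ for $k_{l+1}<s\le k_l$. Drop the remaining terms. Now average over all orders of the databases, and take the infimum of the left side of (8) over the chosen pairs. This proves (7).

**Step 2: solving the recursion.** Let $\Xi$ be the $\mu\times\mu$ matrix of the coefficients of the $\sigma_l(M')$ in (7). It is nonnegative and lower triangular, with diagonal entries below $1$. Hence $\Xi^J\to0$ as $J\to\infty$.

Put $\tau_i=\frac nk(\pi_1+\dots+\pi_i)$. We have $n\,\Xi_{ii}=k_i-k$, and $n\sum_{l'=l}^i\Xi_{il'}=k_l$ for $l<i$. Using $\nu_l\pi_l=k\pi_{l-1}$, we obtain
$$(\tau-\Xi\tau)_i=\frac1k\Big(\nu_i\pi_i+\sum_{l<i}(\nu_l-k)\pi_l\Big)=\pi_{i-1}+\sum_{l<i}(\pi_{l-1}-\pi_l)=1 .$$

Fix $J$ and $0<\delta<1$. Define $M_0=0$ and $M_{u+1}=nM_u+3n\mu\beta$. The ratio $M_J/\beta$ depends only on $n$, $\mu$, and $J$. Apply Lemma 5 with $\eta=\Delta^{-1/2}$. Once $\Delta$ is large, it gives $h_i(\phi_i,M_u)\ge(1-\delta)\beta$ for all $i$ and all $u\le J$. The threshold does not depend on $q$, $f$, or $\beta$.

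Iterating (7) $J$ times now gives
$$\frac{\mathsf D}{\mathsf L}\ge(1-\delta)\sum_{u=0}^{J-1}(\Xi^u\mathbf 1)_\mu=(1-\delta)\big(\tau-\Xi^J\tau\big)_\mu .$$
Since $\tau_\mu=1/\mathsf R^*$, taking $J$ large and $\delta$ small proves the upper bound. The lower bound for conjugate encoding is Theorem 2. ∎

The upper bound also holds for the row-dependent encoding of Remark 1. In Lemma 4, one chooses $x$, $\mathcal Y$, and the $\lambda_s$ separately for each row.

### C. Random Candidates

We finish with the setting of [8], in which the messages are themselves candidates.

**Corollary 1.** *Fix a conjugate encoding and degrees $g\ge d_1\ge\dots\ge d_r\ge2$, with $r\ge1$. Let the candidates be the $f$ messages and $r$ independent random polynomials, the $l$th uniform among those of degree at most $d_l$. As $f\to\infty$, the capacity converges in probability to*
$$\frac kn\Big(\pi_1+\dots+\pi_r+\frac{k}{n-k}\,\pi_r\Big)^{-1}.$$
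*This value lies strictly between $1-\tilde k/n$ and the limiting PLC capacity $1-k/n$.*

*Proof.* For a nontrivial combination of the messages, the expectation in (6) is zero.

A nontrivial combination $\psi$ of the random candidates with $d_l=d$ is uniform among polynomials of degree at most $d$. By multilinearity, its expectation in (6) is nonnegative. The mean of this expectation over $\psi$ is the probability that the $d$-fold derivatives of all monomials of degree $d$ vanish at $(y_1,\dots,y_d)$.

Choose $\lfloor f/d\rfloor$ squarefree monomials of degree $d$ on disjoint sets of variables. Their derivatives are nonzero multilinear forms in disjoint coordinates, and each takes a nonzero value with probability at least $(1-1/q)^d$. The mean is therefore at most $\big(1-(1-1/q)^d\big)^{\lfloor f/d\rfloor}$.

There are at most $q^r$ combinations. By Markov's inequality, for every fixed $\Delta>0$, the candidates have their full degrees and are $\Delta$-regular with probability tending to $1$. Theorem 3 applies, and (1) tends to the stated value because $\theta_l=k/n$ for $l>r$.

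Finally, $k/n\le\theta_l\le k/(n-\tilde k+k)$ for all $l$. The left inequality is strict for $l=1$, and the right one is strict for $l>r$. This gives both strict bounds. ∎
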